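\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Eb}{\overline{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Lip}{Lip}

\title{Unbiased BSDE Losses with Bounded Noise\\ for Arbitrary Markov Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
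Self-consistency losses train a network to solve a backward equation by penalizing one-step errors along simulated paths. Multiplying two independent errors makes the loss unbiased. With $N$ time steps, however, each error has variance of order $N$ unless its martingale part is cancelled. For diffusions, It\^o's formula supplies the cancellation. We prove that a cancellation exists for every Markov chain and requires no derivatives. If time and state together have entropy $h$, there is an unbiased sampling rule, independent of the network, that uses $O(h/\eps^2)$ network evaluations per step. Its variance is at most $\eps^2$ times an energy controlled by the loss and the data. For arbitrary dynamics in $\R^d$ and Lipschitz networks, this replaces $N/\eps^2$ evaluations by $\widetilde O(d/\eps^2)$, which we show is optimal up to a logarithm. The proof uses optimal transport to a Gaussian to show that the increments of any vector-valued approximate solution lie close to predictable subspaces of dimension $O(h)$. For L\'evy-driven equations we also give an explicit rule with $O(\log^2 N/\eps^2)$ evaluations, independent of the dimension and the jump measure.
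\end{abstract}

\section{Introduction}

Methods based on backward stochastic differential equations (BSDEs) solve high-dimensional PDEs by fitting a network along paths of a forward process \citep{han,raissi}. A common objective is the mean squared one-step error. \citet{park} showed that its Euler--Maruyama (EM) version is biased even as the step $\Delta t$ tends to zero. \citet{seo} removed the bias without computing a Hessian, by multiplying two independent one-step errors, and they analyzed the variance of this product. Their theory treats diffusions and smooth networks. They leave open its extension to partial integro-differential equations (PIDEs) and coupled forward--backward systems.

The product is unbiased for any dynamics. The difficulty lies in the variance. A one-step error divides an increment of size $\sqrt{\Delta t}$ by $\Delta t$, so its variance is of order $1/\Delta t$. BSDE losses escape this because they subtract $\nabla u^T\sigma\,\Delta W$: the leading fluctuation of every smooth function is a linear function of the same $d$ Gaussian variables. Other processes have no such formula. Across a jump, for example, the increments of different functions can span an infinite-dimensional space. It is therefore unclear whether a small number of network evaluations can estimate a residual accurately when the dynamics are general.

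We show that they can, and we determine how many are needed. Table~\ref{tab} summarizes the results.

\begin{itemize}
\item \textbf{A rule for every Markov chain.} We construct unbiased sampling rules with nonnegative weights whose variance is bounded by the energy of the candidate solution. The number of evaluations is proportional to the entropy of the state and only logarithmic in $1/\Delta t$ (Theorem~\ref{thm:main}, Corollary~\ref{cor:Rd}). We assume no ellipticity, reversibility or continuity of the dynamics.
\item \textbf{A substitute for It\^o's formula.} The increments of any family of approximate solutions, however large, lie in predictable subspaces of mean dimension at most $2h$, up to a remainder with controlled total variation (Theorem~\ref{thm:rank}).
\item \textbf{A matching lower bound.} In $\R^d$, order $\min(d,N)/\eps^2$ evaluations are necessary in the worst case, even for biased and adaptive procedures that use derivatives (Theorem~\ref{thm:lower}).
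\item \textbf{An explicit dimension-free rule.} For L\'evy-driven PIDEs, $O(\log^2N/\eps^2)$ evaluations suffice for every square-integrable candidate (Theorem~\ref{thm:levy}).
\end{itemize}

The results are theoretical. The general theorem counts network evaluations and does not bound the time needed to prepare the rule. The L\'evy rule needs no preparation.

\begin{table}[t]
\centering\small
\caption{Cost and noise of one-step residual estimators. The energy $\cE$ is defined in \eqref{eq:energy}.}
\label{tab}
\begin{tabular}{llll}
\toprule
Rule & Setting & Evaluations per step & Noise\\
\midrule
Independent successors & any chain & $M$ & order $(N/M)\,\cE$\\
EM correction \citep{seo} & diffusion, smooth $u$ & $M$ and a gradient & Hessian term$/M$\\
\midrule
Theorem~\ref{thm:main} & any finite chain & $O(h/\eps^2)$ & $\eps^2\cE$\\
Corollary~\ref{cor:Rd} & any chain in $\R^d$ & $\widetilde O(d/\eps^2)$ & $(\eps\sqrt{\cE}+\eta\Lip u)^2$\\
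Theorem~\ref{thm:levy} & i.i.d.\ increments & $O(\log^2N/\eps^2)$ & $\eps^2\cE$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}

\noindent\textbf{Self-consistency and Bellman residual losses.}
The use of two independent successors goes back to \citet{baird}. \citet{kobeissi} show that the variance of the temporal difference diverges as $\Delta t\to0$, and they correct it for diffusions with a gradient term. \citet{xu} obtain a similar cancellation from antithetic Gaussian increments. For nonlocal equations with a known jump measure, one can sample the integral term directly \citep{guo,dupret}. These constructions use the form of the generator, and their noise depends on derivatives or increments of the network. Our general rule needs no such form, and its noise is controlled by the residual itself.

\medskip\noindent\textbf{Recombination and sparsification.}
Recombination preserves $p$ prescribed integrals with $p+1$ points \citep{litterer}. Kernel versions use fewer points when a spectrum is assumed to decay \citep{hayakawa}. We prove that, for one-step errors, the required low-rank structure is always present. Our rounding step is a variant of the cube method \citep{deville}, with variance control in the spirit of \citet{bansal}. We select a subspace with a penalized form of the convex program of \citet{lerman}. Spectral sparsifiers and sketches \citep{spielman,cohen,jambulapati} measure error against the Dirichlet form $\langle f,(I-P)f\rangle$. A residual loss requires comparison with $\|(I-P)f\|^2$, which is much smaller for slowly varying $f$.

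\medskip\noindent\textbf{Entropy and martingale dimension.}
\citet{benjamini} use entropy to bound dimensions of spaces of harmonic functions. \citet{hino} and \citet{chen} bound the martingale dimension of certain symmetric diffusions by their spectral dimension. Theorem~\ref{thm:rank} is a quantitative statement of a related kind for arbitrary chains. Its proof tests the process against a convex potential, as in the Aleksandrov--Krylov estimates \citep{krylov}. Our potential comes from semi-discrete optimal transport \citep{aurenhammer} to a Gaussian. Such Gaussian potentials also underlie the Bass martingale \citep{backhoff}.

\section{Preliminary}

\subsection{Problem setup}

Fix $T>0$ and $N\ge1$, and put $\Delta t=T/N$. Let $X_0=x_0,X_1,\dots,X_N$ be a Markov chain on a measurable space, with transition kernels $P_n$. Examples are the Euler scheme of a jump diffusion, a reaction network observed on a time grid, and the forward part of a coupled system with its coefficients frozen at the current network.

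A \emph{candidate} is a sequence $u=(u_0,\dots,u_N)$ of measurable functions with $\E|u_n(X_n)|^2<\infty$, such as $u_n=u_\theta(n\Delta t,\cdot)$. Define
\begin{equation}
\cL_n[u](x)=\frac{P_nu_{n+1}(x)-u_n(x)}{\Delta t},\qquad
R_n[u](x)=\cL_n[u](x)-\phi_u(n,x).
\end{equation}
The driver $\phi_u$ is square-integrable and is computed exactly at $(n,x)$. It may depend nonlinearly on $u$ and $\nabla u$. The discrete backward equation is $R[u]=0$ with $u_N=g$.

We write $\Eb$ for expectation over a uniform $n\in\{0,\dots,N-1\}$, the state $x=X_n$, and any auxiliary randomness. The \emph{loss} and the \emph{energy} are
\begin{equation}\label{eq:energy}
L(u)=\Eb\,|R[u]|^2,\qquad
\cE(u)=\Eb\,|\cL[u]|^2+T^{-2}\Var u_N(X_N).
\end{equation}
For the Euler scheme of a diffusion, $L$ is exactly the expected loss of \citet{seo}. If $u_N=g$, then
\[
\cE(u)\le 2L(u)+2\,\Eb\,|\phi_u|^2+T^{-2}\Var g(X_N).
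\]
Thus the loss, the driver and the terminal data control the energy.

A \emph{rule} assigns to each $(n,x)$ a random linear combination $\widehat\cL_n[u](x)$ of finitely many values of $u$, with mean $\cL_n[u](x)$. The law of the points and coefficients does not depend on $u$. The \emph{cost} of the rule is the $\Eb$-mean number of values used, and its \emph{noise} is
\begin{equation}
\cV(u)=\Eb\,\big|\widehat\cL[u]-\cL[u]\big|^2 .
\end{equation}
A \emph{sampling rule} has the form $\widehat\cL_n[u](x)=(Qu_{n+1}-u_n(x))/\Delta t$, where $Q$ is a random finitely supported probability measure with mean $P_n(x,\cdot)$.

For vector-valued candidates, $\cE$ and $\cV$ are summed over coordinates. Logarithms are natural, and $C$ denotes absolute constants.

\subsection{Noise of the BSDE loss}

The noise determines the bias of the squared error and controls the fluctuations of the unbiased product.

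\begin{lemma}[Noise controls the sampled loss]\label{lem:loss}
Let $e,e'$ be conditionally independent copies of $\widehat\cL[u]-\phi_u$ at the same $(n,x)$. Then
\[
\Eb\,e^2=L(u)+\cV(u),\qquad \Eb\,ee'=L(u),\qquad
\Eb\,|ee'-R^2|\le2\sqrt{L(u)\cV(u)}+\cV(u).
\]
Let a dot denote a derivative in one parameter direction, and suppose $\dot u$ and $\dot\phi$ are square-integrable. Put $\dot R=\cL[\dot u]-\dot\phi$. Then $e\dot e'$ has conditional mean $R\dot R$, and
\[
\Eb\,|e\dot e'-R\dot R|\le\sqrt{\cV(u)\,\Eb\dot R^2}+\sqrt{L(u)\cV(\dot u)}+\sqrt{\cV(u)\cV(\dot u)}.
\]
\end{lemma}

A bound $\cV\le\eps^2\cE$ therefore makes the sampled loss and its gradient track their exact-residual counterparts, even at a single collocation point. Independent sampling achieves this only at a cost proportional to $N$.

\begin{lemma}[Noise of independent sampling]\label{lem:iid}
The sampling rule that averages $M$ independent successors has $\cV(u)\le(2N/M)\cE(u)$. If $\cL[u]=0$, then $\cV(u)=(N/M)\cE(u)$. No sampling rule has larger noise than the rule with $M=1$.
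\end{lemma}

Both lemmas are proved in Appendix~\ref{app:prelim}.

\section{Proposed Method}

\subsection{Balanced sampling}

To treat discrete and continuous states together, fix measurable maps $\lambda_0,\dots,\lambda_N$ from the state space to finite sets. We call their values \emph{labels}. The label process need not be Markov. With $H$ denoting Shannon entropy, put
\begin{equation}
h=\log(N+1)+\max_nH(\lambda_n(X_n)),\qquad
\omega(u)^2=\max_n\E\Var\big(u_n(X_n)\mid\lambda_n(X_n)\big).
\end{equation}
For a chain with $S$ states, each state can be its own label. Then $h\le\log((N+1)S)$ and $\omega\equiv0$.

\begin{theorem}[Bounded noise for every Markov chain]\label{thm:main}
For every Markov chain, every choice of labels and every $\eps\in(0,1]$, there is a sampling rule of cost at most $Ch/\eps^2$ such that every candidate $u$ satisfies
\begin{equation}
\sqrt{\cV(u)}\le\eps\sqrt{\cE(u)}+\frac{4\,\omega(u)}{\Delta t}.
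\end{equation}
\end{theorem}

In $\R^d$, fine labels make the last term negligible at logarithmic cost. Let $\Lip(u)$ be the largest Lipschitz constant of the functions $u_n$.

\begin{corollary}[Arbitrary dynamics in $\R^d$]\label{cor:Rd}
Suppose that $X_n\in\R^d$ and $\E|X_n-\E X_n|^2\le\rho^2$ for all $n$. For every $\eps\in(0,1]$ and $\eta>0$ there is a sampling rule of cost at most
\[
\frac{C}{\eps^2}\Big(\log(N+1)+d\log\Big(2+\frac{\rho}{\eta\,\Delta t}\Big)\Big)
\]
such that every Lipschitz candidate satisfies
\begin{equation}\label{eq:goal}
\sqrt{\cV(u)}\le\eps\sqrt{\cE(u)}+\eta\Lip(u).
\end{equation}
\end{corollary}

This covers state-dependent jumps, degenerate or discontinuous coefficients, and ReLU networks.

The building block is Algorithm~\ref{alg}. It simulates many successors and then randomly moves their weights onto a few, guided by a vector-valued map $v$. The network is evaluated only at the survivors. Their number varies with time and state, so the cost is spent where it is needed.

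\begin{algorithm}[t]
\caption{Balanced sampling at step $n$ and state $x$}
\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} a map $v=(v_0,\dots,v_N)$ with values in $\R^p$, a threshold $\delta>0$, a pool size $M$
\STATE Draw $y_1,\dots,y_M$ independently from $P_n(x,\cdot)$. Set $w_i=v_{n+1}(y_i)-v_n(x)$ and $p_i=1/M$.
\STATE Minimize $\delta\Tr(I-B)+\sum_ip_i|Bw_i|$ over symmetric $0\preceq B\preceq I$. Let $V$ be the span of the eigenvectors of $B$ with eigenvalue below $1/2$.\label{line:first}
\STATE Let $z_i$ be the component of $w_i$ orthogonal to $V$. Set $s_i=\delta+|z_i|$, $\tau_i=\delta/s_i$ and $q_i=p_i$.
\WHILE{$F=\{i:0<q_i<\tau_i\}$ has at least $2(\dim V+1)$ elements}
\STATE Find $c\ne0$, supported on $F$, with $\sum c_i=0$, $\sum c_i(w_i-z_i)=0$ and $|\sum c_iz_i|^2\le2\sum c_i^2s_i^2$.
\STATE Move $q$ to a random endpoint of $\{q+tc:0\le q_i+tc_i\le\tau_i\text{ for }i\in F\}$, with mean displacement zero.
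\ENDWHILE\label{line:last}
\STATE \textbf{return} $Q=\sum_iq_i\delta_{y_i}$
\end{algorithmic}
\end{algorithm}

Call $v$ a \emph{label function} if each $v_n(x)$ depends only on $\lambda_n(x)$.

\begin{proposition}[Noise of balanced sampling]\label{prop:alg}
Let $v$ be an $\R^p$-valued label function with $\cE(v)\le1$, and let $\eps\in(0,1]$. Take $M=\lceil8N/\eps^2\rceil$ and $\delta=\eps^2\Delta t/(244\sqrt h)$. Then Algorithm~\ref{alg} is a sampling rule with cost at most $Ch/\eps^2$ and $\cV(v)\le\eps^2/2$.
\end{proposition}

The cost does not depend on $p$. This lets us take $v$ to contain a basis of all label functions, with any weighting, and then apply convex duality. The rule of Theorem~\ref{thm:main} is a finite mixture of the resulting instances of Algorithm~\ref{alg}. Their maps $v$ can have exponentially many coordinates in $d$, which is why the theorem does not bound preparation time. The three results above are proved in Appendix~\ref{app:main}.

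\subsection{Low-rank structure of one-step increments}

Algorithm~\ref{alg} matches the mean increment exactly on $V$ and samples the remainder. It succeeds because a small subspace with a small remainder always exists.

\begin{theorem}[Entropy bounds the rank of the increments]\label{thm:rank}
Let $v$ be an $\R^p$-valued label function, with $p$ arbitrary. There are linear subspaces $V_n(x)\subset\R^p$ with $\E\dim V_n(X_n)\le2h$ for every $n$ and
\begin{equation}\label{eq:rank}
\sum_{n=0}^{N-1}\E\dist\big(v_{n+1}(X_{n+1})-v_n(X_n),\,V_n(X_n)\big)\le10\,T\sqrt{h\,\cE(v)}.
\end{equation}
\end{theorem}

Without the subspaces, the left side is typically of order $T\sqrt{N\cE(v)}$. For a diffusion and a smooth $v$, It\^o's formula suggests taking $V_n$ to be the range of $(\nabla v)\sigma$. The following geometric lemma supplies the subspaces in general.

\begin{lemma}[A potential with a corner at every point]\label{lem:geo}
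Let $A\subset\R^p$ be finite, and let $\mu$ be a probability measure on $A$ with full support. There are numbers $\Phi(a)$, vectors $m(a)$ and linear subspaces $V(a)$ such that, for all $a,b\in A$,
\begin{align}
|m(a)|^2+\dim V(a)&\le2\log\frac1{\mu(a)},\label{eq:geo1}\\
\Phi(b)-\Phi(a)&\ge\langle m(a),b-a\rangle+\tfrac13\dist(b-a,V(a)).\label{eq:geo2}
\end{align}
\end{lemma}

To see where this comes from, transport a standard Gaussian optimally onto $\mu$. Each $a$ receives a convex cell of Gaussian mass $\mu(a)$, and every vector in that cell is a subgradient at $a$ of a common potential. A convex set of this mass can be thin in only $O(\log(1/\mu(a)))$ directions. In all other directions the potential has a corner. Appendix~\ref{app:rank} proves the lemma and the theorem.

\subsection{Optimality}

The lower bound allows much more than rules. A \emph{procedure} knows the chain and sees a whole trajectory. It adaptively queries $u$ at any times and points, and each query returns the value and all spatial derivatives. It then outputs an arbitrary estimate of each $\cL_n[u](X_n)$. Let $\cV(u)$ be its mean squared error, averaged over $n$. It has cost at most $k$ if its expected total number of queries is at most $kN$ for every $u$.

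\begin{theorem}[Lower bound]\label{thm:lower}
Let $d,N\ge1$, $T=1$, $0<\eps\le1/8$ and $\eta=\eps^3/N^2$. There is a Markov chain in $[0,1]^d$ for which any procedure satisfying \eqref{eq:goal} for all smooth Lipschitz candidates has cost at least $\min(d,N)/(64\eps^2)$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Combining it with Corollary~\ref{cor:Rd} and Lemma~\ref{lem:iid}, the optimal worst-case cost $k^*$ over chains in $[0,1]^d$ satisfies, for these parameters,
\[
\frac{\min(d,N)}{64\,\eps^2}\le k^*\le C\,\frac{\min(d\log(N/\eps),\,N)}{\eps^2}.
\]

\section{Extensions}

\subsection{An explicit rule for L\'evy-driven PIDEs}

Suppose that $X_n=x_0+\xi_1+\dots+\xi_n$ with i.i.d.\ increments, as for any L\'evy process on a uniform grid. A state-dependent drift in the PIDE can be placed in the driver $\phi_u$. Only commutativity of the sum will be used, so the result also applies to coordinatewise products, as in Black--Scholes models.

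Put $\tilde u(n,x)=u_n(x)-u_0(x_0)$ for $n\le N$, and $\tilde u(n,x)=0$ for $n>N$. Let $\cP f(n,x)=\E f(n+1,x+\xi_1)$. Given independent sums $A_1,\dots,A_k$ of $\ell$ fresh increments each, define the mixed difference
\[
D_{k,\ell}f(n,x)=\sum_{J\subset\{1,\dots,k\}}(-1)^{k-|J|}f\Big(n+|J|\ell,\ x+\sum_{i\in J}A_i\Big).
\]
Its mean is $(\cP^\ell-I)^kf(n,x)$. Let $\ell_*$ be the least power of two greater than $N$. The following identity holds on $\tilde u$:
\begin{equation}\label{eq:id}
\cP-I=\frac{(\cP-I)^2}{2}+\sum_{\ell=1,2,4,\dots,\ell_*/2}\Big[\frac{(\cP^\ell-I)^3}{\ell}+\frac{(\cP^\ell-I)^4}{4\ell}\Big]-\frac{3}{2\ell_*}I.
\end{equation}
The right side contains no first-order difference.

Write the terms other than the last as $c_j(\cP^{\ell_j}-I)^{k_j}$. For a parameter $K\ge1$, set
\begin{gather*}
\kappa_j(s)=c_j(1+s/\ell_j)^{-k_j/2},\qquad
\Lambda_j=\sum_{s=0}^N\kappa_j(s),\qquad \Lambda=\sum_j\Lambda_j,\\
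K_{n,j}=\big\lceil K\Lambda\,(\Lambda_j+N\kappa_j(N-n))\big\rceil .
\end{gather*}
At $(n,x)$, the \emph{multiscale rule} evaluates the right side of \eqref{eq:id} with $(\cP^{\ell_j}-I)^{k_j}\tilde u$ replaced by the average of $K_{n,j}$ copies of $D_{k_j,\ell_j}\tilde u$. All copies are independent. It then divides by $\Delta t$.

\begin{theorem}[Dimension-free noise bound]\label{thm:levy}
The multiscale rule is unbiased and has cost at most $CK\log^2(N+1)$. Every candidate satisfies $\cV(u)\le C\cE(u)/K$.
\end{theorem}

The proof is in Appendix~\ref{app:levy}. The chain in Theorem~\ref{thm:lower} has independent increments, so the assumption that they are identically distributed cannot be dropped.

\subsection{Stationary chains and Bellman residuals}

The general construction also has a stationary form, proved in Appendix~\ref{app:main}. Norms here are in $L^2(\pi)$.

\begin{theorem}[Every chain is an average of sparse chains]\label{thm:stat}
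Let $P$ be a stochastic matrix with a fully supported stationary distribution $\pi$, and let $\eps\in(0,1]$. There is a random stochastic matrix $Q$ with $\E Q=P$ such that
\[
\sum_x\pi(x)\,\E|\supp Q(x,\cdot)|\le C\,\frac{1+H(\pi)}{\eps^2},
\qquad
\E\|(Q-P)f\|^2\le\eps^2\|(I-P)f\|^2\quad\text{for every }f.
\]
\end{theorem}

For comparison, one sampled successor has noise $\frac{1+\beta}{1-\beta}\|(I-P)f\|^2$ on an eigenfunction with real eigenvalue $\beta<1$. The theorem replaces this inverse spectral gap by the entropy. For a discount factor $\gamma\in[0,1)$, we have $\|(I-P)f\|\le2\|(I-\gamma P)f\|$, because $(1-\gamma)\|f\|\le\|(I-\gamma P)f\|$. So the noise is also controlled by the discounted Bellman operator, uniformly in $\gamma$.

\section{Conclusion}

The cancellation that makes unbiased BSDE losses usable for diffusions exists for all Markov dynamics. In general its cost is governed by the entropy of the state. For L\'evy processes the cost is polylogarithmic in the number of steps and independent of the dimension. Our results concern the time-discrete equation with the forward law held fixed, and they do not address discretization error or the convergence of the optimizer. The main remaining problem is to find efficiently computable rules with the same guarantee for useful classes of state-dependent jumps.

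\appendix

\section{Proofs of Lemma~\ref{lem:loss} and Lemma~\ref{lem:iid}}\label{app:prelim}

Throughout the appendices, $\|\cdot\|$ denotes the $L^2$ norm of a random variable.

\begin{proof}[Proof of Lemma~\ref{lem:loss}]
Write $e=R+\zeta$, $e'=R+\zeta'$ and $\dot e'=\dot R+\dot\zeta'$. Given $(n,x)$, the three noise terms are centered, and $\zeta$ is independent of $(\zeta',\dot\zeta')$. This gives the identities for the means. The rule is linear and does not depend on $u$, so $\Eb\,|\dot\zeta'|^2=\cV(\dot u)$. The inequalities follow by applying Cauchy--Schwarz to each term of
\[
ee'-R^2=R\zeta+R\zeta'+\zeta\zeta',\qquad
e\dot e'-R\dot R=\zeta\dot R+R\dot\zeta'+\zeta\dot\zeta'.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:iid}]
The variables $u_{n+1}(X_{n+1})-P_nu_{n+1}(X_n)$ are martingale differences, and $X_0$ is deterministic. Hence
\[
\cV(u)=\frac{N}{MT^2}\sum_{n<N}\E\Var\big(u_{n+1}(X_{n+1})\mid X_n\big)
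=\frac{N}{MT^2}\Var\Big(u_N(X_N)-\Delta t\sum_{n<N}\cL_n[u](X_n)\Big).
\]
Since $\|\Delta t\sum_n\cL_n[u](X_n)\|^2\le T^2\,\Eb|\cL[u]|^2$, the first two claims follow. For any sampling rule and any $f$, put $\bar f=P_nf(x)$. Jensen's inequality gives
\[
\E|Qf-\bar f|^2\le\E\,Q\big(|f-\bar f|^2\big)=P_n\big(|f-\bar f|^2\big)(x),
\]
which is the third claim.
\end{proof}

\section{Proofs of Lemma~\ref{lem:geo} and Theorem~\ref{thm:rank}}\label{app:rank}

We use two classical facts. Marginals of log-concave functions are log-concave \citep{prekopa}. Among densities with a given covariance, the Gaussian has the largest differential entropy.

\begin{proof}[Proof of Lemma~\ref{lem:geo}]
\emph{Step 1: the cells.} Let $G$ be a standard Gaussian vector in $\R^p$. For $\Phi\in\R^A$ define
\[
\Psi(\Phi)=\E\max_{a\in A}\big(\langle G,a\rangle-\Phi(a)\big)+\sum_a\mu(a)\Phi(a).
\]
This function is continuous and is unchanged when a constant is added to $\Phi$. If $\min\Phi=0$, then $\Psi(\Phi)\ge\sum_a\mu(a)\Phi(a)$. So $\Psi$ has a minimizer, which we call $\Phi$. Define the convex sets
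\[
K_a=\{y\in\R^p:\ \Phi(b)-\Phi(a)\ge\langle y,b-a\rangle\text{ for all }b\in A\}.
\]
The point $a$ attains the maximum in $\Psi$ exactly when $G\in K_a$, and ties have probability zero. Hence $\partial\Psi/\partial\Phi(a)=\mu(a)-\Pr(G\in K_a)$. At the minimizer, $\Pr(G\in K_a)=\mu(a)$.

Let $G_a$ be $G$ conditioned on $K_a$. Let $m(a)$ be its mean and $\Sigma_a$ its covariance, with eigenvalues $\sigma_1,\dots,\sigma_p>0$. Let $V(a)$ be the span of the eigenvectors with eigenvalue below $1/9$.

\emph{Step 2: few thin directions.} The relative entropy of $G_a$ with respect to $G$ is $\log(1/\mu(a))$. By the maximum entropy property,
\[
2\log\frac1{\mu(a)}\ge|m(a)|^2+\sum_{i=1}^p(\sigma_i-1-\log\sigma_i).
\]
Every summand is nonnegative. A summand with $\sigma_i<1/9$ exceeds $\log9-1>1$. This proves \eqref{eq:geo1}.

\emph{Step 3: the corner.} Fix $b\in A$ and put $U=\Phi(b)-\Phi(a)-\langle G_a,b-a\rangle$. Then $U\ge0$ by the definition of $K_a$. The density of $G_a$ is log-concave and $U$ is affine in $G_a$, so $S(t)=\Pr(U\ge t)$ is log-concave. Since $S(0)=1$, it follows that $S(s+t)\le S(s)S(t)$ for $s,t\ge0$. Integrating over $s$ and $t$ gives $\frac12\E U^2\le(\E U)^2$, that is, $\Var U\le(\E U)^2$. Therefore
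\[
\Phi(b)-\Phi(a)-\langle m(a),b-a\rangle=\E U\ge\sqrt{(b-a)^T\Sigma_a(b-a)}\ge\tfrac13\dist(b-a,V(a)).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rank}]
Put $Y_n=v_n(X_n)$ and $r_n=\E[Y_{n+1}-Y_n\mid X_n]=\Delta t\,\cL_n[v](X_n)$. Let $\mu$ be the average of the laws of $Y_0,\dots,Y_N$, and apply Lemma~\ref{lem:geo} on its support $A$. Set $V_n(x)=V(v_n(x))$ when $v_n(x)\in A$, and $V_n(x)=\{0\}$ otherwise.

We have $\mu(a)\ge\Pr(Y_n=a)/(N+1)$ and $H(Y_n)\le H(\lambda_n(X_n))$. So \eqref{eq:geo1} gives
\begin{equation}\label{eq:2h}
\E|m(Y_n)|^2+\E\dim V(Y_n)\le2h\qquad(0\le n\le N).
\end{equation}
Let $\Gamma$ denote the left side of \eqref{eq:rank}. Apply \eqref{eq:geo2} to $(a,b)=(Y_n,Y_{n+1})$, take expectations and sum over $n$:
\[
\tfrac13\Gamma\le\E\big[\Phi(Y_N)-\Phi(Y_0)\big]-\sum_{n<N}\E\langle m(Y_n),r_n\rangle .
\]
Applying \eqref{eq:geo2} to $(a,b)=(Y_N,Y_0)$ gives $\Phi(Y_N)-\Phi(Y_0)\le\langle m(Y_N),Y_N-Y_0\rangle$. Since $Y_0$ is deterministic, $\|Y_N-Y_0\|\le\|Y_N-\E Y_N\|+\sum_n\|r_n\|$. Also $\sum_n\|r_n\|\le T(\Eb|\cL[v]|^2)^{1/2}$. By Cauchy--Schwarz and \eqref{eq:2h},
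\[
\tfrac13\Gamma\le\sqrt{2h}\,\Big(\|Y_N-\E Y_N\|+2\sum_{n<N}\|r_n\|\Big)\le T\sqrt{10\,h\,\cE(v)} .
\]
Finally, $3\sqrt{10}<10$.
\end{proof}

\section{Proofs for Balanced Sampling}\label{app:main}

\begin{lemma}[Rounding]\label{lem:round}
Run lines \ref{line:first}--\ref{line:last} of Algorithm~\ref{alg} on any probability vector $(p_i)$ and any points $w_i\in\R^p$. They terminate with a random probability vector $q$ such that $\E q_i=p_i$ for all $i$. For every linear subspace $U$,
\begin{equation}\label{eq:round}
\delta^2\,\E|\supp q|+\E\Big|\sum_i(q_i-p_i)w_i\Big|^2
\le4\delta^2+6\delta\Big(\delta\dim U+\sum_ip_i\dist(w_i,U)\Big).
\end{equation}
\end{lemma}

\begin{proof}
\emph{The direction $c$ exists.} Use the coordinates $b_i=s_ic_i$ for $i\in F$. The positive semidefinite form $b\mapsto|\sum b_iz_i/s_i|^2$ has trace at most $|F|$. The linear constraints define a subspace of dimension at least $|F|-\dim V-1\ge|F|/2$. The restriction of the form to this subspace has trace at most $|F|$, so it has an eigenvalue at most $2$. A corresponding eigenvector gives $c$.

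Each move removes an index from $F$ permanently, so the loop terminates. The successive vectors $q$ are probability vectors and form a martingale. Hence $\E q_i=p_i$.

\emph{Support.} Put $a=\sum_ip_i|z_i|$. At termination $|F|\le2\dim V+1$, and every other nonzero weight satisfies $q_i\ge\tau_i$. Thus
\[
\E|\supp q|\le2\dim V+1+\sum_i\frac{p_i}{\tau_i}=2\dim V+2+\frac a\delta .
\]

\emph{Variance.} In each move, $\sum c_iw_i=\sum c_iz_i$. An index that is initially outside $F$ never moves, and any other index has $q_i\in[0,\tau_i]$. In both cases $\Var q_i\le p_i\tau_i$. By orthogonality of martingale increments and the choice of $c$,
\[
\E\Big|\sum_i(q_i-p_i)w_i\Big|^2\le2\sum_is_i^2\Var q_i\le2\sum_is_i^2p_i\tau_i=2\delta(\delta+a).
\]
So the left side of \eqref{eq:round} is at most $4\delta^2+3\delta(\delta\dim V+a)$.

\emph{Choice of $V$.} We have $\dim V\le2\Tr(I-B)$ and $|z_i|\le2|Bw_i|$. Hence $\delta\dim V+a$ is at most twice the minimum in line~\ref{line:first}. The orthogonal projector onto $U^\perp$ is feasible for that problem, with value $\delta\dim U+\sum_ip_i\dist(w_i,U)$.
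\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:alg}]
Since $v$ takes finitely many values, the rounding step has finitely many possible inputs. Fixing its choices for each input makes the algorithm measurable. Given $y_1,\dots,y_M$, the mean of $Q$ is their empirical measure. Thus the algorithm is a sampling rule, and $\cV(v)=\cV_{\rm pool}+\cV_{\rm round}$. Here $\cV_{\rm pool}\le2N/M\le\eps^2/4$ by Lemma~\ref{lem:iid}, and
\[
\cV_{\rm round}=\Delta t^{-2}\,\Eb\Big|\sum_i(q_i-p_i)w_i\Big|^2 .
\]
Apply \eqref{eq:round} with $U=V_n(x)$ from Theorem~\ref{thm:rank}, and average over $n$, $x=X_n$ and the pool. Write $\alpha=\eps^2/244$, so that $\delta=\alpha\Delta t/\sqrt h$. Since $h\ge\log2$,
\[
\delta^2\,\Eb|\supp q|+\Delta t^2\,\cV_{\rm round}
\le(4+12h)\delta^2+60\,\delta\,\Delta t\sqrt h
\le(18\alpha^2+60\alpha)\Delta t^2\le61\alpha\,\Delta t^2 .
\]
Hence $\cV_{\rm round}\le61\alpha=\eps^2/4$, and the cost is at most $1+61h/\alpha\le Ch/\eps^2$.
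\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: label functions.} The real label functions form a finite-dimensional space on which $\cE$ is a positive semidefinite quadratic form. By Lemma~\ref{lem:iid}, every sampling rule has zero noise on the kernel of $\cE$. Choose an $\cE$-orthonormal basis $\psi=(\psi_1,\dots,\psi_p)$ of a complement of the kernel. If $p=0$, one sampled successor suffices for this step, so assume $p\ge1$.

Each sampling rule has a positive semidefinite noise matrix $W$, defined by $\cV(\theta^T\psi)=\theta^TW\theta$. Let $\mathcal W$ be the set of noise matrices of finite mixtures of the rules in Proposition~\ref{prop:alg}. All rules have the same conditional mean, so costs and noise matrices are both affine under mixing. Thus $\mathcal W$ is convex, and all these mixtures have cost at most $Ch/\eps^2$.

Suppose that $\mathcal W$ is disjoint from the open convex set $\{W':W'\prec\eps^2I\}$ of symmetric matrices. Separation gives a symmetric $Z\ne0$ with
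\[
\Tr(ZW)\ge\sup_{W'\prec\eps^2I}\Tr(ZW')\qquad\text{for all }W\in\mathcal W.
\]
The supremum is finite only if $Z\succeq0$. Normalize $\Tr Z=1$, so that the supremum equals $\eps^2$. The map $v=Z^{1/2}\psi$ has $\cE(v)=1$. Proposition~\ref{prop:alg} then gives $W\in\mathcal W$ with $\Tr(ZW)=\cV(v)\le\eps^2/2$, a contradiction. So some mixture satisfies $\cV\le\eps^2\cE$ on all label functions.

\emph{Step 2: general candidates.} Write $u=\bar u+f$, where $\bar u$ is a label function with $\bar u_n(X_n)=\E[u_n(X_n)\mid\lambda_n(X_n)]$. Then $\|f_n(X_n)\|\le\omega:=\omega(u)$ for every $n$. The last claim of Lemma~\ref{lem:iid} gives $\cV(f)\le\omega^2/\Delta t^2$, and \eqref{eq:energy} gives $\cE(f)\le5\omega^2/\Delta t^2$. Since $\sqrt\cV$ and $\sqrt\cE$ are seminorms,
\[
\sqrt{\cV(u)}\le\eps\sqrt{\cE(\bar u)}+\frac{\omega}{\Delta t}\le\eps\sqrt{\cE(u)}+(1+\sqrt5)\frac{\omega}{\Delta t}.\qedhere
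\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:Rd}]
Put $b=\eta\Delta t/4$ and $s=b/\sqrt d$. Let $Z_n\in\mathbb Z^d$ be obtained by rounding each coordinate of $(X_n-\E X_n)/s$ to a nearest integer. Rounding at most doubles absolute values, so $\E|Z_n|^2\le4d\rho^2/b^2$. The entropy of $Z_n$ equals the differential entropy of $Z_n$ plus an independent uniform vector on $[-\frac12,\frac12]^d$. The maximum entropy property therefore gives
\[
H(Z_n)\le\frac d2\log\Big(2\pi e\Big(\frac{4\rho^2}{b^2}+\frac1{12}\Big)\Big)\le Cd\log\Big(2+\frac{\rho}{\eta\Delta t}\Big).
\]
The point $\E X_n+sZ_n$ is within distance $b/2$ of $X_n$. Merge all values of $Z_n$ outside a large finite set into one label, represented by $\E X_n$. Merging does not increase the entropy. If the finite set is large enough, the mean squared distance from $X_n$ to the representative of its label is at most $b^2$. Hence $\omega(u)\le b\Lip(u)$, and Theorem~\ref{thm:main} applies.
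\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stat}]
Put $h=1+H(\pi)$, and let $(X,X')$ be one step of the stationary chain. Let $v$ be $\R^p$-valued with $\|(I-P)v\|\le1$. Apply Lemma~\ref{lem:geo} to the law of $v(X)$. Then $\E|m(v(X))|^2+\E\dim V(v(X))\le2h$. Since $\E\Phi(v(X'))=\E\Phi(v(X))$, inequality \eqref{eq:geo2} gives
\[
\E\dist\big(v(X')-v(X),V(v(X))\big)\le3\,\E\langle m(v(X)),(I-P)v(X)\rangle\le3\sqrt{2h}.
\]
Apply Lemma~\ref{lem:round} to each row $P(x,\cdot)$, with $w_y=v(y)-v(x)$, $U=V(v(x))$ and $\delta=\eps^2/(244\sqrt h)$. The computation in the proof of Proposition~\ref{prop:alg}, with $\Delta t=1$, gives mean support at most $Ch/\eps^2$ and $\E\|(Q-P)v\|^2\le\eps^2/4$.

If $(I-P)f=0$, Jensen's inequality gives $\E\|(Q-P)f\|^2\le\|f\|^2-\|Pf\|^2=0$. So Step~1 in the proof of Theorem~\ref{thm:main} applies, with the form $\|(I-P)f\|^2$ in place of $\cE$.
\end{proof}

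\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\emph{The instance.} Put $\ell=\min(d,N)$, and choose an integer $D$ with $N/(16\eps^2)\le D\le N/(8\eps^2)$. Then $D\ge4N$. Let $\xi_1,\dots,\xi_\ell$ be independent and uniform on $\{1/D,2/D,\dots,1\}$, and set
\[
X_n=(\xi_1,\dots,\xi_{\min(n,\ell)},0,\dots,0).
\]
The states form a $D$-ary tree of depth $\ell$, and distinct states are at distance at least $1/D$.

Give each non-root node an independent uniform sign. At a node of depth $\min(n,\ell)$, let $u_n$ be the sum of the signs on the path from the root. Extend $u_n$ to $\R^d$ by multiplying each of these values by a smooth bump of height one, radius $1/(3D)$ and Lipschitz constant at most $4D$. The bumps have disjoint closed supports. Hence $\Lip(u)\le4D\ell$, and the answer to any query is determined by the signs on a single path from the root.

\emph{The assumed error bound.} For $n<\ell$, the value $\cL_n[u](X_n)$ is $N/D$ times the sum of the signs of the children of $X_n$. For $n\ge\ell$ it is zero. Averaging over the signs gives $\E\,\cE(u)\le N\ell/D+\ell\le5\ell/4$. Also $\eta\Lip(u)\le\eps/2$. So \eqref{eq:goal} and Minkowski's inequality give
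\begin{equation}\label{eq:up}
\E\,\cV(u)\le\eps^2\big(\sqrt{5\ell/4}+\tfrac12\big)^2\le4\eps^2\ell .
\end{equation}

\emph{The unavoidable error.} Reveal the $\ell$ signs along the trajectory for free, and answer each query by revealing all signs on the corresponding path. Conditionally on the trajectory, the procedure's randomness and the revealed signs, the remaining signs are independent and uniform. For $n<\ell$, the conditional mean squared error at step $n$ is therefore at least $N^2/D^2$ times the number of unrevealed children of $X_n$.

The nodes $X_0,\dots,X_{\ell-1}$ have $\ell(D-1)$ children off the trajectory, and a path from the root contains at most one of them. If the cost is at most $k$, it follows that
\[
\E\,\cV(u)\ge\frac{N}{D^2}\big(\ell(D-1)-kN\big).
\]
Together with \eqref{eq:up}, this gives $\ell(D-1)-kN\le4\eps^2\ell D^2/N\le\ell D/2$. Since $D\ge4$, we obtain $kN\ge\ell D/4\ge\ell N/(64\eps^2)$. \qed

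\section{Proof of Theorem~\ref{thm:levy}}\label{app:levy}

Both $\cV$ and $\cE$ scale as $T^{-2}$, so assume $T=1$.

\medskip\emph{Step 1: unbiasedness and cost.} With $z=\cP^\ell$, define $E_\ell=(-z^2+4z-3)/(2\ell)$. Expanding gives
\[
\cP-I=E_1+\tfrac12(\cP-I)^2,\qquad
E_\ell-E_{2\ell}=\frac{z^4-6z^2+8z-3}{4\ell}=\frac{(z-1)^3}{\ell}+\frac{(z-1)^4}{4\ell}.
\]
Since $\ell_*>N$, we have $\cP^{\ell_*}\tilde u=0$, and so $E_{\ell_*}\tilde u=-3\tilde u/(2\ell_*)$. Telescoping proves \eqref{eq:id}. For $n<N$ we have $(\cP-I)\tilde u(n,x)=\Delta t\,\cL_n[u](x)$, so the rule is unbiased.

There are $O(\log(N+1))$ terms. Those with $k_j\ge3$ have $\Lambda_j\le3$, and the single term with $k_j=2$ has $\Lambda_j\le C\log(N+1)$. Thus $\Lambda\le C\log(N+1)$. Each mixed difference uses at most $16$ values, and the average of $K_{n,j}$ over $n$ is at most $1+2K\Lambda\Lambda_j$. The cost is therefore at most $CK\log^2(N+1)$.

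\medskip\emph{Step 2: size of a mixed difference.} For $0\le m\le N$, put $r_m=(\cP-I)\tilde u(m,\cdot)$ and $a_m=\|r_m(X_m)\|$. We claim that, for $k\in\{2,3,4\}$,
\begin{equation}\label{eq:mixed}
\|D_{k,\ell}\tilde u(n,X_n)\|\le C\sum_{m=n}^N\Big(1+\frac{m-n}{\ell}\Big)^{-k/2}a_m .
\end{equation}
Define $f_m(i,x)=\E\,r_m(x+\xi_1+\dots+\xi_{m-i})$ for $i\le m$, and $f_m(i,x)=0$ for $i>m$. Telescoping gives $\tilde u=-\sum_{m=0}^Nf_m$. It therefore suffices to bound $D_{k,\ell}f_m(n,X_n)$ for each $m\ge n$. Put $b=\lfloor(m-n)/\ell\rfloor$.

Each term of the mixed difference evaluates some $f_m(i,\cdot)$ at a point with the law of $X_i$. By Jensen's inequality it has norm at most $a_m$. This gives the bound $2^ka_m$, which suffices when $b<k$.

Suppose now that $b\ge k$. Extend $A_1,\dots,A_k$ to $b$ independent blocks of $\ell$ increments, and let $A'$ be an independent sum of $m-n-b\ell$ increments. Then
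\[
F=r_m(X_n+A_1+\dots+A_b+A')
\]
has norm $a_m$. By commutativity, for every $J\subset\{1,\dots,b\}$,
\[
\E\big[F\mid X_n,(A_i)_{i\in J}\big]=f_m\Big(n+|J|\ell,\ X_n+\sum_{i\in J}A_i\Big).
\]
Consider the components of the decomposition of \citet{hoeffding},
\[
F_J=\sum_{J'\subset J}(-1)^{|J|-|J'|}\,\E\big[F\mid X_n,(A_i)_{i\in J'}\big].
\]
For $i\in J$, the component $F_J$ has mean zero in $A_i$, and for $i\notin J$ it does not depend on $A_i$. So the components are orthogonal. Their sum is a conditional expectation of $F$, which gives $\sum_J\|F_J\|^2\le a_m^2$. By symmetry, the $\binom bk$ components with $|J|=k$ have equal norms. One of them is $D_{k,\ell}f_m(n,X_n)$. Therefore
\[
\|D_{k,\ell}f_m(n,X_n)\|\le\binom bk^{-1/2}a_m .
\]
Since $\binom bk\ge(b/k)^k$ and $1+(m-n)/\ell\le2b$, this proves \eqref{eq:mixed}.

\medskip\emph{Step 3: summation.} The copies used by the rule are conditionally independent. By \eqref{eq:mixed},
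\[
\cV(u)\le CN\sum_j\sum_{n<N}\frac1{K_{n,j}}\Big[\Big(\sum_{m=n}^{N-1}\kappa_j(m-n)\,a_m\Big)^2+\kappa_j(N-n)^2a_N^2\Big].
\]
For the first term, use $K_{n,j}\ge K\Lambda\Lambda_j$ and Young's convolution inequality. For the second, use $K_{n,j}\ge K\Lambda N\kappa_j(N-n)$. This gives
\[
\cV(u)\le C\sum_j\frac{\Lambda_j}{K\Lambda}\Big(N\sum_{m<N}a_m^2+a_N^2\Big)=\frac CK\Big(\Eb|\cL[u]|^2+a_N^2\Big).
\]
Finally, $r_N=-\tilde u(N,\cdot)$, so
\[
a_N^2=\Var u_N(X_N)+|\E u_N(X_N)-u_0(x_0)|^2=\Var u_N(X_N)+|\Eb\,\cL[u]|^2\le\cE(u).
\]
Hence $\cV(u)\le C\cE(u)/K$. \qed

\end{document}
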